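# The cost of normal approximations to Gittins indices in Bernoulli bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much is lost when the Gittins index is replaced by the posterior mean plus a multiple of the posterior standard deviation. We consider a fixed number of Bernoulli arms with independent Beta$(a,b)$ priors, $a,b\ge1$, with ties broken in a fixed order, and let the effective horizon $N=(1-\beta)^{-1}$ tend to infinity. The optimal Bayes regret is of order $(\log N)^2$. We show that the closed-form approximation of Brezzi and Lai (2002) has Bayes regret $N^{1-o(1)}$, and we find its exact asymptotic value. Retuning cannot restore the optimal order: when the multiple may be any nonnegative function of the discount factor and the arm's sample size, the least Bayes regret is asymptotic to an explicit constant times $(\log N)^3$. One additional term restores asymptotic optimality if and only if its coefficient is at least $1/2$.

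*JEL classification:* C44; C63; D83

*Keywords:* Multi-armed bandits; Gittins index; Diffusion approximation; Bayes regret; Incomplete learning

## 1. Introduction

An agent who abandons an action stops receiving evidence about it. An error in valuing that action may therefore never be corrected, and its cost grows with the agent's patience. This makes it important to judge an approximation to an optimal learning rule by the decisions it produces.

Suppose that action $j\in\{1,\dots,k\}$ pays 1 with unknown probability $p_j$ and 0 otherwise, and that the agent takes action $X_t$ at stage $t$. Maximizing the expected discounted reward is the same as minimizing the Bayes regret

$$R=\mathrm E\sum_{t=0}^\infty\beta^t\Big(\max_jp_j-p_{X_{t+1}}\Big).\tag{1}$$

Under independent priors the minimum $R^*$ is attained by choosing the arm with the largest Gittins index (cf. Gittins, 1979). The index is expensive to compute when $N=(1-\beta)^{-1}$ is large. Building on Chang and Lai (1987), Brezzi and Lai (2002) approximated it by the posterior mean plus a multiple of the posterior standard deviation, taking the multiple from an optimal stopping problem for Brownian motion. They found close agreement with tabulated Bernoulli indices.

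Later work has concentrated on normal rewards. Yao (2006) added a continuity correction and asked whether it extends to other distributions, and Chick and Gans (2009) refitted the multiple. Lattimore (2016) proved regret bounds for a finite-horizon Gittins rule, and Russo (2021) showed that the normal index is asymptotically a posterior quantile. For Bernoulli rewards, Liu et al. (2022) gave upper bounds on the Bayes regret of certain agents who reason as if rewards were normal. These results do not say how well the approximate index rule performs on Bernoulli arms, or how much could be gained from a better multiple.

We answer both questions as $\beta\to1$, for a common Beta$(a,b)$ prior with $a,b\ge1$ and a fixed order for breaking ties. The benchmark is the order $(\log N)^2$ found by Lai (1987) and Chang and Lai (1987); see also Kaufmann (2018). Section 2 shows that the Bayes regret of the Brezzi–Lai rule is asymptotic to an explicit constant times

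$$N(\log N)^{-(ak+3)/2}\exp\{-\sqrt{2a\log N}\}.$$

Section 3 contains the main result. Among all nonnegative multiples depending on $\beta$ and on the arm's sample size, the least Bayes regret is of order $(\log N)^3$. We find the constant and a multiple that attains it. Section 4 adds one term to the index and determines exactly which coefficients make the rule asymptotically optimal.

The closest earlier result is due to Audibert et al. (2009). Their upper confidence bound uses the empirical variance together with a Bernstein term of order $1/n$. They showed that too small a coefficient on this term leads to polynomial regret for suitable reward distributions. The danger of underestimating the variance, and the form of the remedy in Section 4, are thus known. What is new here is the sharp Bayes analysis and, in particular, a lower bound that holds for every tuning of the multiple. Section 5 discusses the scope of the results, and the proofs are in the appendix.

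## 2. Approximate indices in discounted Bernoulli bandits

### 2.1. Index rules and their regret

Throughout, $k\ge2$ and $a,b\ge1$ are fixed. The parameters $p_1,\dots,p_k$ are independent with density $f(x)=x^{a-1}(1-x)^{b-1}/B$ and distribution function $F$, where $B=B(a,b)$. Limits are taken as $\beta\to1$, and

$$N=(1-\beta)^{-1},\qquad L=\log N,\qquad c=-\log\beta\sim N^{-1},\qquad\sigma^2(x)=x(1-x).$$

An arm is in state $(n,S)$ if it has given $S$ successes in $n$ pulls. Writing $m=n+a+b$, its posterior mean and variance are

$$\mu=(a+S)/m,\qquad v=\sigma^2(\mu)/(m+1).$$

An *index rule* is specified by a real function $I(n,S)$, which may depend on $\beta$. It pulls the arm whose current state has the largest index, with ties going to the smallest label. By symmetry, any other priority order, including one drawn at random at the outset, gives the same Bayes regret.

Let $r(\mathbf p)$ be the expectation in (1) conditional on $\mathbf p=(p_1,\dots,p_k)$, and define

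$$K=k(k-1)\int_0^1x(1-x)f^2(x)F^{k-2}(x)\,dx.\tag{2}$$

Then $R^*\sim KL^2/2$. This is Lai's (1987) formula. His assumptions keep the reward variance away from zero, so we include a proof for Beta priors as part of Theorem 3.

### 2.2. The closed-form approximation

For a Bernoulli arm, formula (16) of Brezzi and Lai (2002) is

$$I(n,S)=\mu+\sqrt v\,\psi\Big(\frac1{c(m+1)}\Big).\tag{3}$$

We assume only that

$$\psi\ge0\text{ is bounded on bounded sets},\qquad\psi^2(s)=2\log s-\log\log s+O(1)\ \text{ as }s\to\infty.\tag{4}$$

This holds for their piecewise formula, for the exact Brownian boundary that it approximates, and for any refit that keeps the expansion at infinity.

*Theorem 1. Assume* (4) *and let* $\lambda=\sqrt{2aL}$. *The index rule* (3) *has the following properties.*

(i) *Its Bayes regret satisfies*

$$R\sim\frac{k(k-1)\,2^{ak+1}\,\Gamma(ak+1)}{e^{a}\,a^{k-2}B^{k}}\;N\lambda^{-(ak+3)}e^{-\lambda}.\tag{5}$$

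(ii) *At every fixed* $\mathbf p$ *whose two largest components satisfy* $1>p_{(1)}>p_{(2)}>0$,

$$r(\mathbf p)\ge N\exp\{-(1+o(1))\,\lambda\,|\log(1-p_{(1)})|/p_{(2)}\}.$$

In both senses the regret is $N^{1-o(1)}$, while no rule can have regret above $N$.

The cause is an initial run of failures. After $n$ failures the index is roughly $\lambda/n$, so it falls below a level $y$ after about $\lambda/y$ pulls. For small $y$, an arm whose mean is slightly above $y$ produces such a run with probability about $e^{-\lambda}$. This is far larger than $1/N$.

*Example 1.* For two arms with uniform priors, $R^*\sim L^2/6$, and (5) becomes $R\sim(32/e)N\lambda^{-5}e^{-\lambda}$. These leading terms are about 32 and 15, respectively, at $N=10^6$, and about 57 and 330 at $N=10^8$. They are not finite-sample estimates, but they indicate how slowly the effect emerges. There is no conflict with the numerical accuracy reported by Brezzi and Lai for $\beta\le0.99$.

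## 3. The limits of two-moment approximations

The Gittins index is at least the posterior mean, and it is equivariant under changes in the location and scale of the rewards. Suppose that an approximation shares these properties and depends on the arm only through $\mu$, $v$ and the estimated reward variance $\sigma^2$. It must then have the form $\mu+\sqrt v\,\Psi(v/\sigma^2,\beta)$ with $\Psi\ge0$. For a Bernoulli arm $v/\sigma^2(\mu)=1/(m+1)$, so the approximation is

$$I(n,S)=\mu+g(n)\sqrt v,\qquad g(n)\ge0.\tag{6}$$

We call (6) a *two-moment index*. The sequence $g$ may depend in any way on $\beta$, $k$, $a$ and $b$, and no monotonicity or growth condition is imposed. The class contains (3). It also contains the exact discrete-time Gittins index of a normal arm with the same $\mu$, $v$ and $\sigma^2$, which is the target of Yao's (2006) correction.

*Theorem 2. Let* $R(g)$ *be the Bayes regret of the index rule* (6). *Then*

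$$\inf_{g\ge0}R(g)\sim\frac{K}{6a(ak+1)}\,L^3.\tag{7}$$

*The infimum is attained asymptotically by*

$$g(n)=a^{-1/2}\{L-(ak+1)\log m\}_++L^{3/4}.\tag{8}$$

The constant can be understood as follows. All $k$ means are of order $q$ with prior probability of order $q^{ak}$, and losing the best arm then costs about $Nq$. To prevent this when $q$ is near $1/n$, the rule needs $\sqrt a\,g(n)$ to be at least about $\log(N/n^{ak+1})$. The same $g(n)$ applies to arms with moderate means. An arm with gap $\Delta$ is therefore pulled about $\sigma^2g^2/\Delta^2$ times, with $g^2$ of order $L^2$ instead of $L$. Integration over $\Delta$ supplies the third logarithm.

The proof has to do more than this sketch. A component of $g(n)$ proportional to $\sqrt{m+1}$ raises the indices of all arms and need not cause extra experimentation. We isolate that component and prove the lower bound for the remainder.

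*Example 2.* For $k$ arms with uniform priors, $K=(k-1)/(k+1)$. Hence

$$R^*\sim\frac{k-1}{2(k+1)}L^2,\qquad\inf_{g\ge0}R(g)\sim\frac{k-1}{6(k+1)^2}L^3.$$

## 4. A corrected closed-form index

By Theorem 2, an asymptotically optimal approximation needs information beyond these moments. The range of the rewards, which is 1 here, is enough. For a constant $\kappa\ge0$ consider

$$I(n,S)=\mu+g(n)\sqrt v+\kappa\,\frac{g^2(n)}{m+1},\qquad g(n)=\psi\Big(\frac1{c(m+1)}\Big).\tag{9}$$

*Theorem 3. Assume* (4), *and let* $R$ *be the Bayes regret of the index rule* (9).

(i) *If* $0\le\kappa<1/2$, *then* $R=N^{1-2\kappa+o(1)}$.

(ii) *If* $\kappa\ge1/2$, *then* $R\sim R^*\sim KL^2/2$.

The function $\psi$ computed by Brezzi and Lai can therefore be kept unchanged. Adding $\psi^2/\{2(m+1)\}$ to their index makes the rule asymptotically Bayes.

## 5. Conclusion

For Bernoulli arms with a common Beta$(a,b)$ prior, $a,b\ge1$, the diffusion approximation to the Gittins index has nearly linear Bayes regret as $\beta\to1$. The best multiple of the posterior standard deviation reduces this to order $(\log N)^3$, and still exceeds the optimal regret by a factor asymptotic to $(\log N)/\{3a(ak+1)\}$. One further term closes the gap.

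Theorem 2 concerns indices that, like the Gittins index, depend only on the arm's own state. It does not cover multiples that vary with calendar time. Its proof also uses the prior mass near zero, whereas Theorem 1(ii) applies at fixed interior means.

## Appendix

The letter $C$ denotes positive constants that may change from line to line and do not depend on $\beta$, the state or the unknown means. Inequalities are asserted for large $N$. Put

$$\alpha=ak+1,\qquad t_0=\lfloor N/L\rfloor,$$

so that $\beta^{kt_0}\to1$. Since $b\ge1$, we have $f(x)\le x^{a-1}/B$ and $F(x)\le x^a/(aB)$, with asymptotic equality as $x\to0$.

Give each arm an infinite reward sequence, and let $I_{j,n}$ and $\mu_{j,n}$ be computed from the first $n$ rewards of arm $j$. Define

$$\tau_j(y)=\inf\{n\ge0:I_{j,n}<y\},\qquad Z_j=\inf_nI_{j,n}.$$

We omit $j$ when discussing a single arm. The definition of an index rule gives the following principle.

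**(P)** Let $i\ne j$ and $l_0\le\infty$. If $I_{j,n}<I_{i,l}$ for all $l<l_0$, then arm $j$ is pulled at most $n$ times while arm $i$ has had fewer than $l_0$ pulls, and in particular during the first $l_0$ stages. If $i<j$, weak inequalities suffice.

Let $T_j=\sum_t\beta^t\mathbf 1_{\{X_{t+1}=j\}}$. Then $\sum_jT_j=N$, and $T_j$ is at most the number of pulls of arm $j$. For an inferior arm $j$, write $M=\max_{i\ne j}p_i$, $p_j=M-\Delta$ and $\Delta=N^{-u}$. With $f=0$ outside $[0,1]$,

$$R=L\sum_{j=1}^k\mathrm E\int_0^\infty\Delta^2\,\mathrm E_{\mathbf p}(T_j)\,f(M-\Delta)\,du,\tag{A.1}$$

where the outer expectation is over $(p_i)_{i\ne j}$. Note that $K=k\,\mathrm E\{\sigma^2(M)f(M)\}$.

Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence, and let $\phi(x)=x-\log(1+x)$. The first inequality of Lemma 1 is known (cf. Dümbgen, 1998).

*Lemma 1. Fix a state and* $y\in[\mu,1)$, *and put* $H(y)=m\,\mathrm{kl}(\mu,y)$. *Under the posterior distribution of* $p$:

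(i) $\mathrm P(p>y)\le e^{-H(y)}$, *and* $\mathrm E(p-y)_+\le Cm^{-1/2}e^{-H(y)}/(1+\sqrt{H(y)})$.

(ii) *If* $H(y)\ge1$, *then* $\mathrm E[p^{a(k-1)};\,p>y]\le Cy^{a(k-1)}e^{-H(y)}$.

(iii) *If* $g\ge1$ *and* $\mu+g\sqrt v\le y$, *then* $g\le m+1$, *and* $H(y)\ge A\phi((g-1)/\sqrt A)$ *for every* $0<A\le m\mu$.

(iv) *If* $g\ge0$ *and* $\mu+g\sqrt v+g^2/\{2(m+1)\}\le y$, *then* $H(y)\ge g^2/2-1$.

*Proof.* (i) Write $p=U_1/(U_1+U_2)$, with independent gamma variables of shapes $m\mu$ and $m(1-\mu)$. For $\theta=(y-\mu)/\sigma^2(y)$,

$$\mathrm P(p>y)\le\mathrm Ee^{\theta\{(1-y)U_1-yU_2\}}=e^{-H(y)}.$$

Since $H(\mu)=H'(\mu)=0$ and $H''\ge m$, we have $(H')^2\ge2mH$ on $[\mu,1)$. Hence $H(y+d)\ge H(y)+d\sqrt{2mH(y)}+md^2/2$. Integrating the tail bound over $d\ge0$ gives the second inequality.

(ii) By convexity, $H'(y)\ge H(y)/(y-\mu)\ge1/y$. Thus $\mathrm P(p>x)\le e^{-H(y)-(x-y)/y}$ for $x\ge y$, and (ii) follows by integration.

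(iii) The inequalities $g\sqrt v\le1-\mu$ and $\mu\ge1/m$ give $g^2\le m(m+1)$. We use

$$\mathrm{kl}(\mu,\mu+d)=\int_0^d\frac{x\,dx}{(\mu+x)(1-\mu-x)},\tag{A.2}$$

which is at least $\mu\phi(d/\mu)/(1-\mu)$. The function $\phi(x)/x^2$ is decreasing. Taking $d=g\sqrt v$ therefore gives $H(y)\ge m\mu\,\phi(g'/\sqrt{m\mu})$, where $g'=g\sqrt{m/(m+1)}\ge g-1$. The same monotonicity shows that $A\phi(g'/\sqrt A)$ increases with $A$.

(iv) Write $\sigma=\sigma(\mu)$. The denominator in (A.2) is at most $\sigma^2+x$, so the integral is at least $\sigma^2\phi(d/\sigma^2)$. Take $d=\sigma^2(w+w^2/2)$ with $w=g/(\sigma\sqrt{m+1})$. Since $\phi(w+w^2/2)\ge w^2/2$, we get $H(y)\ge mg^2/\{2(m+1)\}$. The hypothesis implies $g^2/\{2(m+1)\}<1$, which finishes the proof. $\square$

The next lemma bounds the regret by an experimentation cost and an abandonment cost. The latter can be estimated by applying Lemma 1 to the posterior at the stopping time $\tau(y)$.

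*Lemma 2. Let* $I=\mu+g(n)\sqrt v+\kappa g^2(n)/(m+1)$, *where* $\kappa\ge0$ *is fixed,* $0\le g(n)\le CG$, *and* $G\to\infty$ *with* $G\le L$.

(i) *If* $d=|p-y|\in(0,1]$, *then* $\mathrm E_p[\tau(y);\,\tau(y)<\infty]\le CG^2/d^2$. *If also* $p<y$, *then* $\tau(y)<\infty$ *almost surely.*

(ii) *Suppose that* $g(n)/G\to\gamma(u)$ *whenever* $(\log n)/L\to2u\in(0,1)$, *with* $\gamma$ *continuous. Put*

$$W=\int_0^1\mathrm E\big[p^{a(k-1)-1}(p-y)_+;\ \tau(y)<\infty\big]\,dy.$$

*Then, for each fixed* $\varepsilon\in(0,1)$,

$$R\le\Big\{\frac K{(1-\varepsilon)^2}\int_0^{1/2}\gamma^2(u)\,du+o(1)\Big\}LG^2+C\varepsilon^{-2}NW.$$

*Proof.* (i) For $l\ge CG^2/d^2$ we have $|I_l-S_l/l|\le d/2$. Hoeffding's inequality when $p<y$, and its maximal form when $p>y$, give

$$\mathrm P_p\{n<\tau(y)<\infty\}\le e^{-nd^2/2}\qquad(n\ge CG^2/d^2).\tag{A.3}$$

When $p<y$ the same bound holds for $\mathrm P_p\{\tau(y)>n\}$. Summation proves (i).

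(ii) Let $i$ be the best arm and let $j$ have gap $\Delta$. If $Z_i\ge p_i-\varepsilon\Delta$, then (P) gives $T_j\le\tau_j(p_i-\varepsilon\Delta)$. Otherwise use $T_j\le N$.

Consider the second case. Given $p_i$, the density of $p_j$ below $p_i$ is at most $Cp_i^{a-1}$, and the remaining arms lie below $p_i$ with probability at most $Cp_i^{a(k-2)}$. Also,

$$(p-Z)_+^2=2\int_0^1(p-y)_+\mathbf 1_{\{\tau(y)<\infty\}}\,dy.\tag{A.4}$$

This case therefore contributes at most $C\varepsilon^{-2}N\,\mathrm E[p^{a(k-1)-1}(p-Z)_+^2]=2C\varepsilon^{-2}NW$.

Gaps below $N^{-1/2}$ contribute $O(1)$, since $f$ is bounded. For the rest of the first case, fix $M\in(0,1)$, $u\in(0,1/2)$ and $\xi>0$. Put $p=M-\Delta$, $d=(1-\varepsilon)\Delta$ and $n=\lceil\xi G^2/d^2\rceil$. Then $(I_n-p)/d\to\sigma(M)\gamma(u)/\sqrt\xi$ in probability, so $\mathrm P_p\{\tau(p+d)>n\}\to0$ when $\xi>\sigma^2(M)\gamma^2(u)$. Together with (A.3), this gives

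$$\limsup d^2G^{-2}\,\mathrm E_p\tau(p+d)\le\sigma^2(M)\gamma^2(u).$$

By (i) the expression on the left is uniformly bounded. Apply the reverse Fatou lemma in (A.1). $\square$

*Lemma 3. For each* $\eta\in(0,1/10)$ *there exist* $q_0\in(0,1/4)$ *and* $c_1>0$ *such that the following holds for every index rule. Let* $0<q\le q_0$ *and* $n\le t_0/2$. *Suppose that* $I(n,0)\le I(l,S)$ *for every state with* $l\le t_0$ *and posterior mean in* $[q,1-q]$. *Then*

$$R\ge c_1t_0\,q^\alpha e^{-(1+5\eta)nq}.$$

*Proof.* Restrict the parameters to

$$p_1/q\in[1+\eta,1+2\eta],\qquad p_2/q\in[1+3\eta,1+4\eta],\qquad p_i\le q\quad(i>2).$$

This set has prior probability at least a positive constant times $q^{ak}$.

Choose $\theta>0$ with $(1+\eta)(1-e^{-\theta})\ge\theta$. Then $\exp\{\theta(lq-S_{1,l})\}$ is a supermartingale. For small $q_0$, the inequality $\mu_{1,l}<q$ implies $lq-S_{1,l}>1/2$. The probability that this ever occurs is at most $e^{-\theta/2}$.

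For small $q_0$, the inequality $\mu_{1,l}>1-q$ requires $l\ge1$ and $S_{1,l}/l>1/2$. By the maximal inequality for the reverse martingale $S_{1,l}/l$, the probability that this ever occurs is at most $2p_1\le4q$. Hence $\mu_{1,l}$ stays in $[q,1-q]$ forever with probability bounded away from zero.

Independently, arm 2 begins with $n$ failures with probability at least $e^{-(1+5\eta)nq}$, again for small $q_0$. On both events, (P) shows that arm 2 is pulled at most $t_0/2$ times in the first $t_0$ stages. Each of the other stages among these costs at least $\beta^{t_0}\eta q$. $\square$

*Proof of Theorem 1.* Write $g(n)=\psi(1/\{c(m+1)\})$. By (4),

$$\sqrt{2L}\Big(1-\frac{\log m}L\Big)-C\le g(n)\le\sqrt{2L}+C,\qquad\max_{n\le L^2}|g(n)-\sqrt{2L}|\to0.\tag{A.5}$$

*Step 1: reduction to a run of failures.* Let $\zeta=N^{-1/4}$. By (P), an inferior arm $j$ is pulled at most $\tau_j(p_j+\zeta)$ times unless the index of the best arm falls below $p_j+\zeta$. Lemma 2(i) gives $\mathrm E\tau_j(p_j+\zeta)=O(L\sqrt N)$. Put $y=p_j+\zeta$, and use $(p-p_j)_+\le(p-y)_++\zeta$ and the bounds on $f$ and $F$. This gives

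$$R\le\frac{k(k-1)N}{a^{k-2}B^{k-1}}\int_0^1y^{a-1}\,\mathrm E\big[p^{a(k-2)}(p-y)_+;\ \tau(y)<\infty\big]\,dy+O(N^{3/4}).\tag{A.6}$$

Choose $\varepsilon\in(0,1/4)$ with $(1-\varepsilon)\sqrt{a+1}>(1+\varepsilon)\sqrt a$, and consider the state at $\tau(y)$. If $m>N^\varepsilon$, the posterior expectation of $(p-y)_+$ is at most $CN^{-\varepsilon/2}$. If $m\le N^\varepsilon$, then (A.5) and Lemma 1(iii) give $H(y)\ge(1-\varepsilon-o(1))\sqrt{2AL}$. Here we may always take $A=a$, and we may take $A=a+1$ if $S\ge1$. By Lemma 1(i), uniformly in $y\in(0,1)$,

$$\begin{aligned}\mathrm E[(p-y)_+;\ \tau(y)<\infty]&\le e^{-\lambda/2},\\ \mathrm E[(p-y)_+;\ \tau(y)<\infty,\ S_{\tau(y)}\ge1]&\le e^{-(1+\varepsilon)\lambda}.\end{aligned}\tag{A.7}$$

Let $n(y)$ be the first $n$ with $I(n,0)<y$. Up to $O(e^{-(1+\varepsilon)\lambda})$, the integral in (A.6) equals

$$Q=\int_{e^{-2\lambda}}^1y^{a-1}\int_y^1p^{a(k-2)}(p-y)(1-p)^{n(y)}f(p)\,dp\,dy.$$

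*Step 2: evaluation of $Q$.* We have

$$mI(n,0)=a+\sqrt a\,g(n)\Big(1-\frac{a+1}{m+1}\Big)^{1/2}.\tag{A.8}$$

At $n=n(y)$, Lemma 1(iii) gives $g(n)\le m+1$. Hence (A.5) and (A.8) give $my\ge\lambda-C-2a(\log m)/\lambda$. For $y\ge e^{-2\lambda}$, either $my\ge\lambda$ or $\log m\le3\lambda$. In both cases

$$y\,n(y)\ge\lambda-C.\tag{A.9}$$

Substitute $y=x/\lambda$ and $p=y(1+w/\lambda)$. When $x$ lies in a compact subset of $(0,\infty)$, the right side of (A.8) is $a+\lambda+o(1)$ uniformly for $(\lambda-C)/y\le n\le2\lambda/y$. Thus $y\,n(y)=a+\lambda+o(1)$. Expanding $\log(1-p)$ to second order gives

$$(1-p)^{n(y)}=\exp\{-\lambda-a-w-x/2+o(1)\},\tag{A.10}$$

uniformly for $(x,w)$ in compact subsets of $(0,\infty)^2$.

On the whole domain of $Q$, (A.9) and $-\log(1-p)\ge p+p^2/2$ give $(1-p)^{n(y)}\le Ce^{-\lambda-w/2-x/4}$. Dominated convergence now yields

$$Q\sim\frac{e^{-\lambda-a}}{B\lambda^{ak+3}}\int_0^\infty x^{ak}e^{-x/2}\,dx\int_0^\infty we^{-w}\,dw.$$

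With (A.6), this proves the upper bound in (5).

*Step 3: the lower bound.* Let $i$ and $j$ be the best and second best arms. Restrict to $p_j=x/\lambda$ and $p_i=p_j(1+w/\lambda)$, with $(x,w)$ in a compact subset of $(0,\infty)^2$, and put $y=p_j-\lambda^{-3}$.

Suppose that arm $i$ begins with $n(y)$ failures and that $Z_j\ge y$. By (P), the loss is at least $(p_i-p_j)(N-n(y))$. Since $n(y)=O(\lambda^2)$, the conditional probability of the run of failures is again the right side of (A.10).

By (A.4) and (A.7), $\mathrm P(Z_j<p_j-\lambda^{-3})\le2\lambda^6e^{-\lambda/2}$. The two reward sequences are conditionally independent, so ignoring the requirement $Z_j\ge y$ changes our bound by only $O(N\lambda^6e^{-3\lambda/2})$. Integrate against the density $k(k-1)f(p_i)f(p_j)F^{k-2}(p_j)$ and let the compact set increase to $(0,\infty)^2$. This proves (5).

*Step 4: fixed means.* Fix $0<y<p_{(2)}$. By (A.5), (A.8) and (A.9), $n(y)\sim\lambda/y$. There is a fixed $n_0$ such that, with probability at least $1/2$, the posterior mean of a second best arm is at least $y$ for all $n\ge n_0$. Its index exceeds 1 for all $n<n_0$ when $N$ is large. By (P),

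$$r(\mathbf p)\ge\tfrac12(p_{(1)}-p_{(2)})(N-n(y))(1-p_{(1)})^{n(y)}.$$

Letting $y\uparrow p_{(2)}$ proves (ii). $\square$

*Proof of Theorem 2.* We begin with the upper bound. For the sequence (8), we claim that every state with $I<y<1$ satisfies

$$H(y)\ge\max\{1,\ L-\alpha\log(1/y)\}.\tag{A.11}$$

There are three cases.

- Suppose $my\le L^2$. Lemma 1(iii) gives $H(y)\ge\sqrt a(g-1)-a\log(1+g)$. Here $L^{3/4}\le g\le2L$ and $\log m\le\log(1/y)+2\log L$, so (A.11) follows from (8).
- Suppose $my>L^2$ and $\mu\le y/2$. Then (A.2) gives $H(y)\ge m(y-\mu)^2/(2y)\ge L^2/8$.
- Otherwise $m\mu\ge L^2/2$. Lemma 1(iii) with $A=L^2/2$ gives $H(y)\ge(1/2-o(1))L^{3/2}$.

By (A.11), the posterior probability of $\{p\le y\}$ at $\tau(y)$ exceeds $1/2$. Hence $\mathrm P\{\tau(y)<\infty\}\le2F(y)\le Cy^a$. Lemma 1(ii) now gives

$$W\le C\int_0^1y^{\alpha-1}\min\{1,N^{-1}y^{-\alpha}\}\,dy=O(L/N).$$

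Apply Lemma 2(ii) with $G=L$ and $\gamma(u)=a^{-1/2}(1-2\alpha u)_+$. Since $\int_0^{1/2}\gamma^2=1/(6a\alpha)$, letting $\varepsilon\downarrow0$ proves the upper bound.

For the lower bound, take any sequence $\beta\to1$ and any associated multiples $g$. We may assume that $R\le L^4$. Write $I=\mu+\rho(n)\sigma(\mu)$, where $\rho(n)=g(n)/\sqrt{m+1}$, and define

$$n_1=\lfloor L^{2/3}\rfloor,\qquad z=\min_{0\le S\le n\le n_1}I(n,S),\qquad\delta=\min_{n_1<n\le t_0}\rho(n),\qquad h(x)=x+\delta\sigma(x).$$

Let $n_\delta$ attain the minimum defining $\delta$. Then $I\ge h(\mu)$ for $n_1<n\le t_0$, with equality at $n=n_\delta$.

Passing to a subsequence, we may assume that $h/(1+\delta)$ converges uniformly to a function $h_\infty$. This limit is a convex combination of $x$ and $\sigma(x)$, so it has a unique maximizer $x^*$ in $[0,1]$.

*Step 1: small sample sizes.* We claim that for each fixed closed interval $J\subset(0,1)$ of positive length,

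$$z>\min_Jh\quad\text{for all large }N.\tag{A.12}$$

Suppose that this fails infinitely often. Restrict $p_1$ to a fixed closed interval in the interior of $J$, restrict $p_2$ to a fixed closed interval in $(\max J,1)$, and restrict the other means to lie below $J$. Choose the intervals to have positive length.

With probability tending to 1, $\mu_{1,l}\in J$ for all $l>n_1$, and then $I_{1,l}\ge z$ for all $l\le t_0$. With probability at least $e^{-Cn_1}$, the reward sequence of arm 2 passes through a state attaining $z$. By (P), arm 2 is then pulled at most $n_1$ times in the first $t_0$ stages. It is best by a fixed margin, so $R\ge N^{1-o(1)}$, a contradiction.

*Step 2: a lower bound on $\rho$.* Fix $\eta\in(0,1/10)$ and $\omega\in(0,1/\alpha)$, and take $q_0$ from Lemma 3. For $n_1<n\le N^\omega$ put

$$\Lambda(n)=\min\{q_0m,\ (1-5\eta)(L-\alpha\log m)\},\qquad q=\Lambda(n)/m.$$

For large $N$ we have $\Lambda(n)\ge q_0n_1$ throughout this range, and $1/m\le q\le q_0$.

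Suppose that $I(n,0)\le h(q)$. Every state with at most $n_1$ pulls has index at least $z>h(1/4)\ge h(q)$, by (A.12) with $J=[1/4,1/2]$. Every state with $n_1<l\le t_0$ and posterior mean in $[q,1-q]$ also has index at least $h(q)$. Lemma 3 therefore gives

$$R\ge c_1(t_0/N)\exp\{25\eta^2(L-\alpha\log m)\}.$$

This exceeds a fixed positive power of $N$, uniformly in $n\le N^\omega$, contradicting $R\le L^4$.

Thus $I(n,0)>h(q)$. Using $\sigma(a/m)\le\sqrt{a/m}$ and $\sigma(q)\ge\sqrt{q/2}$, we obtain

$$\rho(n)>\frac{\Lambda(n)-a}{\sqrt{am}}+\delta\sqrt{\frac{\Lambda(n)}{2a}}\qquad(n_1<n\le N^\omega).\tag{A.13}$$

In particular $\rho(n)>\delta$ on this range, so $n_\delta>N^\omega$.

*Step 3: forced experimentation.* Fix an arm $j$, means $p_i\in(0,1)\setminus\{x^*\}$ for $i\ne j$, and $u\in(0,\omega/2)$. Let $p_j=M-\Delta$ with $\Delta=N^{-u}$, and put

$$n^*=\Big\lfloor\frac{(1-7\eta)^2\sigma^2(M)(1-2\alpha u)^2L^2}{a\Delta^2}\Big\rfloor.$$

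Then $n^*\le N^\omega$ for large $N$. We show that, with probability tending to 1,

$$I_{j,n}>I_{i,n_\delta}\quad\text{for all }n<n^*\text{ and all }i\ne j.\tag{A.14}$$

Since $n_\delta>N^\omega$, we have $\mu_{i,n_\delta}=p_i+o_P(\Delta)$. Since $p_i\ne x^*$, there is an interval $J$ as in Step 1 with $\min_Jh_\infty>h_\infty(p_i)$. By (A.12), with probability tending to 1,

$$I_{i,n_\delta}=h(\mu_{i,n_\delta})<\min\{z,\ M+\eta\Delta+\delta\}.$$

This proves (A.14) for $n\le n_1$.

By Hoeffding's inequality and a union bound, with probability tending to 1 we have $|\mu_{j,n}-p_j|\le2\sqrt{(\log m)/m}$ for all $n>n_1$. For $n_1<n<n^*$, we have $\sqrt{\log m}=o(\Lambda(n))$ uniformly. On this event $\sigma(\mu_{j,n})\to\sigma(M)$ uniformly as well. Since $\Lambda(n)\to\infty$, (A.13) gives

$$I_{j,n}\ge p_j+(1-o(1))\,\sigma(M)\frac{\Lambda(n)}{\sqrt{am}}+\delta.$$

Now $\Lambda(n)/\sqrt m$ is the minimum of $q_0\sqrt m$, which tends to infinity, and a decreasing function of $m$. Evaluating the latter at $n^*$ shows that the middle term is at least

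$$(1-o(1))\frac{1-5\eta}{1-7\eta}\,\Delta>(1+\eta)\Delta.$$

This completes the proof of (A.14).

By (P) and (A.14), each other arm receives at most $t_0$ pulls before arm $j$ receives $n^*$ pulls. Hence $\mathrm E_{\mathbf p}T_j\ge(1-o(1))\beta^{kt_0}n^*$. Fatou's lemma in (A.1) yields

$$\liminf\frac R{L^3}\ge(1-7\eta)^2\,\frac Ka\int_0^{\omega/2}(1-2\alpha u)^2\,du.$$

Letting $\eta\downarrow0$ and $\omega\uparrow1/\alpha$ gives $K/(6a\alpha)$, which proves (7). $\square$

*Proof of Theorem 3.* The case $\kappa=0$ follows from Theorem 1. Let $\kappa>0$ and $\kappa'=\min\{\kappa,1/2\}$.

*Step 1: upper bounds.* At a state with $I<y<1$, apply Lemma 1(iv) with $\sqrt{2\kappa'}\,g$ in place of $g$. This gives $H(y)\ge\kappa'g^2-1$. Condition (4) gives $e^{-g^2/2}\le C(1+g)(m\wedge N)/N$. By Lemma 1(i), the posterior expectation of $(p-y)_+$ is therefore at most

$$\frac{Ce^{-\kappa'g^2}}{\sqrt m\,(1+g)}\le CN^{-2\kappa'}\sqrt{m\wedge N}.$$

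Lemma 2(i) with $G=\sqrt L$ and the Cauchy–Schwarz inequality now give

$$W\le CN^{-2\kappa'}\,\mathrm E\int_0^1\min\Big\{\sqrt N,\frac{\sqrt L}{|p-y|}\Big\}\,dy\le CN^{-2\kappa'}L^{3/2}.$$

Lemma 2(ii) applies with $\gamma^2(u)=2(1-2u)$ and yields

$$R\le\Big\{\frac K{2(1-\varepsilon)^2}+o(1)\Big\}L^2+C\varepsilon^{-2}N^{1-2\kappa'}L^{3/2}.$$

This proves the upper bounds in both parts.

*Step 2: the lower bound in* (i). By (A.5), $I(n,0)\le(2\kappa+o(1))L/m$ uniformly in $n$. Hence $I(n,0)\le q_0$ for some $n\le(2\kappa+o(1))L/q_0$. Every index is at least its posterior mean, so Lemma 3 applies with $q=q_0$. It gives $R\ge N^{1-2\kappa(1+5\eta)-o(1)}$. Let $\eta\downarrow0$.

*Step 3: the lower bound in* (ii). We follow the change-of-measure approach of Lai and Robbins (1985) and Lai (1987). Consider any allocation rule with $R\le L^3$. Fix an arm $j$ and small $\varepsilon,\eta>0$, and restrict (A.1) to $M\in[\eta,1-\eta]$ and $u\in[\eta,1/2-\eta]$. Let $\mathbf p'$ be obtained from $\mathbf p$ by replacing $p_j=M-\Delta$ with $M+\varepsilon\Delta$.

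The density $f$ is bounded below on compact subsets of $(0,1)$. The substitution used in (A.1) therefore gives

$$\mathrm E\int\Delta\{r(\mathbf p)+r(\mathbf p')\}\,du=O(R/L)=O(L^2)$$

over this region. Thus $\Delta\{r(\mathbf p)+r(\mathbf p')\}\le L^3$ outside a set whose measure tends to zero.

Let $n_j$ be the number of pulls of arm $j$ in the first $t_0$ stages. The inequality of Bretagnolle and Huber (1979) states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for probability measures $P,P'$ and any event $A$. Applying it to $A=\{n_j>t_0/2\}$ gives

$$r(\mathbf p)+r(\mathbf p')\ge\tfrac14\beta^{t_0}\varepsilon\Delta t_0\exp\{-\mathrm E_{\mathbf p}(n_j)\,\mathrm{kl}(M-\Delta,M+\varepsilon\Delta)\}.$$

The divergence is asymptotic to $(1+\varepsilon)^2\Delta^2/\{2\sigma^2(M)\}$, uniformly on the region. Since $T_j\ge\beta^{t_0}n_j$, outside the exceptional set we obtain

$$\Delta^2\,\mathrm E_{\mathbf p}T_j\ge\frac{2\sigma^2(M)(1-2u)-o(1)}{(1+\varepsilon)^2}\,L.$$

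Integrate in (A.1) and let $\varepsilon,\eta\downarrow0$. This gives $\liminf R/L^2\ge K/2$ for every rule. Together with Step 1, it proves (ii). $\square$
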